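\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\newcommand{\Cover}{\textnormal{\texttt{Cover}}}

\title{Accurate MapReduce Algorithms for $k$-median and $k$-means\\ from a Single Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the discrete $k$-median and $k$-means problems, $k$ centers must be chosen among $n$ input points of a metric space. Mazzetto, Pietracaprina and Pucci showed how to turn a sequential $\alpha$-approximation algorithm for either problem into a 3-round MapReduce algorithm with ratio $\alpha+O(\epsilon)$ and local memory $O(n^{2/3}k^{1/3}(c/\epsilon)^{2D}\log^2 n)$, where $D$ is the doubling dimension and $c$ is a constant. We give a simpler proof of their theorem. If the distance from each point to its representative is bounded by a small Lipschitz function, then the representatives of the optimal centers are almost optimal. This observation replaces the three notions of coreset used in the original analysis, and handles both problems at once. It also shows that one of the two covering steps of the original algorithm can be deleted, which lowers the local memory to $O(n^{2/3}k^{1/3}(c/\epsilon)^{D}\log n)$.
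\end{abstract}

\section{Introduction}

Center-based clustering describes a dataset through a few representative items, called centers. Given a set $P$ of $n$ points in a metric space, the \emph{$k$-median} problem asks for at most $k$ centers in $P$ that minimize the total distance from the points to their nearest centers. The \emph{$k$-means} problem is the same with squared distances. When $P$ does not fit on one machine, a common strategy in frameworks such as MapReduce \cite{DG08} is to shrink it, in parallel, to a small weighted subset, called a \emph{coreset}, and to hand this subset to a sequential algorithm.

The sequential algorithm can only choose centers that survive in the coreset. Even when the coreset estimates the cost of every solution accurately, this restriction may lose a factor $2$ for $k$-median and $4$ for $k$-means. Mazzetto, Pietracaprina and Pucci \cite{MPP19} showed that the loss can be avoided in spaces of small doubling dimension, using three rounds and sublinear local memory. This paper gives a short, self-contained proof of their result.

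\subsection{Related work}

Guha et al.\ \cite{GMMMO03} showed that splitting the input and collecting approximate solutions of the parts gives a set of centers whose cost is within a constant factor of the optimum. Ene et al.\ \cite{EIM11} obtained a constant-factor MapReduce algorithm for $k$-median by sampling. In Euclidean spaces, with centers allowed outside the input, Balcan et al.\ \cite{BEL13} gave randomized distributed coresets that preserve the sequential ratio up to $O(\epsilon)$.

The construction of \cite{MPP19} descends from the exponential grids of Har-Peled and Mazumdar \cite{HM04}. It covers the input with balls twice, first around approximate solutions of the parts and then around the output of the first cover. The analysis uses \emph{bounded coresets} (the points move little in total), \emph{approximate coresets} (all costs are nearly preserved) and \emph{centroid sets} (an almost optimal solution survives). The first cover is shown to be a bounded coreset, hence an approximate one, and this is used to prove that the second is a centroid set. The argument is carried out once for each objective. In the sequential setting, Huang et al.\ \cite{HJLW18} also build centroid sets for doubling metrics on top of an accurate coreset.

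Dandolo et al.\ \cite{DPP23} extended the result of \cite{MPP19} to $k$-means with outliers, keeping the two covers and the centroid set argument. With an additional clustering step and a third cover, they also reduced the factor $n^{2/3}k^{1/3}$ in the local memory to $\sqrt{nk}$. Other powers of the distance are treated in \cite{DMPP24}. We do not consider outliers or the $\sqrt{nk}$ refinement, and our comparisons refer to the proofs in \cite{MPP19,DPP23}.

\subsection{Our contribution}

We prove the main theorem of \cite{MPP19} (Theorem~3.14 in the arXiv version) by following one optimal solution into the coreset. Suppose that each point $x$ is moved by at most $r(x)$. The difficulty is that the displacement of an optimal center $o$ is paid by every point $x$ of its cluster, so a bound on the total displacement does not suffice. However, if
\[
r(o)\le r(x)+\epsilon\, d(x,o),
\]
then $x$ can charge the displacement of $o$ to its own allowance $r(x)$ and to an $\epsilon$ fraction of its optimal distance. This inequality holds whenever $r(x)$ is a small multiple of $\max\{R,d(x,C)\}$, for a set $C$ and a threshold $R$ shared by all machines.

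The proofs in \cite{MPP19,DPP23} use such an inequality only at points $x\in C$. They must therefore first transfer the whole instance onto $C$, which forces $C$ to be an accurate coreset. We use it at every input point, and then $C$ only needs to have cost within a constant factor of the optimum. As a result, we need neither the first cover, nor the three notions of coreset, nor the lemmas that relate and compose them. Moreover, our estimates are linear in the distances, so taking $\ell_1$ or $\ell_2$ norms settles both problems. We obtain the ratios $\alpha(1+7\epsilon)$ for $k$-median and $\alpha(1+7\epsilon)^2$ for $k$-means, for all $\epsilon\in(0,1)$, and the factor $(c/\epsilon)^{2D}\log^2 n$ in the memory bound is replaced by its square root (Theorem~\ref{thm:main}). The same proof applies to the unmodified algorithm of \cite{MPP19} (Corollary~\ref{cor:original}).

Several ingredients come from earlier work, and we prove them again for completeness. The covering procedure, its parameters and the count of its output by rings (Lemma~\ref{lem:size}) are from \cite{MPP19}, following \cite{HM04}. Lemma~\ref{lem:subset} is standard \cite{GMMMO03}. Rounding centers with an error proportional to a point's cost in the given solution plus its cost in a constant-factor solution appears in the approximate centroid sets of Cohen-Addad et al.\ \cite{CSS21}, where it serves a union bound. Lipschitz functions that prescribe the local spacing of a point set are familiar from mesh generation \cite{R95}.

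\medskip
\noindent{\bf Organization of the paper.}
Section~\ref{sec:prelim} fixes the notation and proves the lemma on Lipschitz displacements. Section~\ref{sec:construction} describes the covering procedure, the coreset (Subsection~\ref{sub:coreset}) and the resulting algorithms (Subsection~\ref{sub:mr}). Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

Let $(\mathcal M,d)$ be a metric space of \emph{doubling dimension} $D$, so that every closed ball can be covered by at most $2^D$ closed balls of half its radius. For a finite nonempty $Y\subseteq\mathcal M$, let $x^Y$ be a point of $Y$ nearest to $x$, and let $d(x,Y)=d(x,x^Y)$. The triangle inequality gives $d(y,Y)\le d(x,Y)+d(x,y)$ for all $x,y$.

The input is a set $P\subseteq \mathcal M$ of $n\ge2$ points and an integer $1\le k\le n$. Throughout, $p=1$ for $k$-median and $p=2$ for $k$-means. For a finite nonempty set $X$ with positive integer weights $w$, equal to $1$ unless otherwise stated, we write
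\[
\cost_X(Y)=\sum_{x\in X}w(x)\,d(x,Y)^p .
\]
A \emph{solution} for $X$ is a nonempty set $S\subseteq X$ with $|S|\le k$, and $\opt(X)$ is the least cost of a solution. For $\alpha\ge1$, a solution $S$ is \emph{$\alpha$-approximate} if $\cost_X(S)\le\alpha\opt(X)$.

\begin{lemma}
\label{lem:subset}
If $P_1,\dots,P_L$ is a partition of $P$, then $\sum_{\ell}\opt(P_\ell)\le 2^p\opt(P)$.
\end{lemma}
\begin{proof}
Let $Q$ be an optimal solution for $P$. For $x\in P_\ell$ and $o=x^Q$, we have $d(x,o^{P_\ell})\le d(x,o)+d(o,o^{P_\ell})\le 2d(x,o)$. Hence the solution $\{o^{P_\ell}:o\in Q\}$ shows that $\opt(P_\ell)\le2^p\cost_{P_\ell}(Q)$. Now sum over $\ell$.
\end{proof}

The \emph{weighted image} of a map $\tau:X\to X$, with $X$ unweighted, is the set $E=\tau(X)$ with weights $w(y)=|\tau^{-1}(y)|$. Thus $\cost_E(Y)=\sum_{x\in X}d(\tau(x),Y)^p$. For $f:P\to[0,\infty)$, let $\|f\|=(\sum_{x\in P}f(x)^p)^{1/p}$ be its $\ell_p$ norm. The next lemma is the core of our proof.

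\begin{lemma}
\label{lem:lipschitz}
Let $\epsilon>0$, $\tau:P\to P$ and $r:P\to[0,\infty)$ satisfy, for all $x,y\in P$,
\[
\textnormal{(a)}\ \ d(x,\tau(x))\le r(x),\qquad
\textnormal{(b)}\ \ r(y)\le r(x)+\epsilon\,d(x,y),\qquad
\textnormal{(c)}\ \ \|r\|\le2\epsilon\opt(P)^{1/p}.
\]
If $S$ is an $\alpha$-approximate solution for the weighted image $E$ of $\tau$, then
\[
\cost_P(S)\le\alpha(1+7\epsilon)^p\opt(P).
\]
\end{lemma}
\begin{proof}
Let $Q$ be an optimal solution for $P$, and put $\Phi=\|d(\cdot,Q)\|=\opt(P)^{1/p}$. For $x\in P$ and $o=x^Q$, the path $\tau(x),x,o,\tau(o)$ and conditions (a) and (b) give
\[
d(\tau(x),\tau(Q))\le r(x)+d(x,o)+r(o)\le(1+\epsilon)\,d(x,Q)+2r(x).
\]
Since $\tau(Q)$ is a solution for $E$, taking norms and using (c) yields $\opt(E)^{1/p}\le(1+5\epsilon)\Phi$. By (a) we also have $d(x,S)\le r(x)+d(\tau(x),S)$. Taking norms again,
\[
\cost_P(S)^{1/p}\le\|r\|+\cost_E(S)^{1/p}\le2\epsilon\Phi+\alpha^{1/p}(1+5\epsilon)\Phi\le\alpha^{1/p}(1+7\epsilon)\Phi. \qedhere
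\]
\end{proof}

A \emph{MapReduce} algorithm \cite{DG08} works in rounds. In each round, mappers turn every data item into key-value pairs, and all pairs with a common key are then processed by one reducer. The \emph{local memory} is the largest space used by a mapper or reducer, and the \emph{aggregate memory} is the largest total space used in a round. As usual, the input points are numbered from $1$ to $n$, a point or a number takes $O(1)$ space, and the distance between two stored points can be evaluated locally.

\section{Coreset construction in MapReduce}
\label{sec:construction}

Fix a precision $\epsilon\in(0,1)$, and let $\beta\ge1$ be the approximation ratio of the sequential algorithm that will be run on the parts of the input. We set
\[
\delta=\frac{\epsilon}{(2\beta)^{1/p}},\qquad \Gamma=(8/\delta)^D(1+\log_2n).
\]
Note that $8/\delta$ equals $16\beta/\epsilon$ for $k$-median and $8\sqrt{2\beta}/\epsilon$ for $k$-means. The value $\Gamma$ appears only in the analysis.

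Algorithm~\ref{alg:cover} is the procedure \texttt{CoverWithBalls} of \cite{MPP19} in our notation. Given finite nonempty sets $X$ and $C$ and a threshold $R\ge0$, it assigns to each $x\in X$ a representative $\tau(x)\in X$ at distance at most
\begin{equation}
\label{eq:r}
r(x)=\delta\max\{R,\,d(x,C)\}.
\end{equation}
It uses $O(|X|+|C|)$ space.

\begin{algorithm}[ht]
\DontPrintSemicolon
\While{some point of $X$ is unassigned}{
  select any unassigned point $y\in X$\;
  assign $\tau(x)\leftarrow y$ to every unassigned $x\in X$ with $d(x,y)\le r(x)$, including $y$\;
}
\Return the weighted image of $\tau$\;
\caption{$\Cover(X,C,R)$}
\label{alg:cover}
\end{algorithm}

\begin{lemma}
\label{lem:size}
If $d(x,C)\le nR$ for all $x\in X$, then $\Cover(X,C,R)$ returns at most $\Gamma|C|$ points.
\end{lemma}
\begin{proof}
If $R=0$, then $X\subseteq C$ and the claim is clear. Otherwise, each $x\in X$ has a unique scale $s=2^jR$, with $j$ an integer in $[0,\log_2n]$, such that $s\le\max\{R,d(x,C)\}<2s$. Group the points by the pair $(x^C,s)$. There are at most $|C|(1+\log_2n)$ groups.

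A group of scale $s$ lies in a ball of radius $2s$. Applying the doubling property $\lceil\log_2(4/\delta)\rceil$ times, we cover it by at most $(8/\delta)^D$ balls of radius at most $\delta s/2$. Two points $x,y$ of the group in the same small ball satisfy $d(x,y)\le\delta s\le r(x)$, so $x$ cannot be selected after $y$. Hence at most $(8/\delta)^D$ points are selected from each group.
\end{proof}

\subsection{Coreset construction for $k$-median and $k$-means}
\label{sub:coreset}

The coreset is computed in two rounds, for given integers $1\le L\le n$ and $m\ge k$.

\medskip
\noindent{\bf First Round.}
Split $P$ arbitrarily into nonempty parts $P_1,\dots,P_L$ of at most $\lceil n/L\rceil$ points each. The reducer in charge of $P_\ell$ does the following.
\begin{enumerate}
\item Find a set $T_\ell$ of at most $m$ points with $\cost_{P_\ell}(T_\ell)\le\beta\opt(P_\ell)$.
\item $u_\ell\leftarrow\cost_{P_\ell}(T_\ell)$.
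\item $C_\ell\leftarrow T_\ell$.
\end{enumerate}
\noindent{\bf Second Round.}
The reducer in charge of $P_\ell$ also receives all sets $C_i$ and all numbers $u_i$, and does the following.
\begin{enumerate}
\item $C\leftarrow\bigcup_iC_i$ and $R\leftarrow(\sum_iu_i/n)^{1/p}$.
\item $E_\ell\leftarrow\Cover(P_\ell,C,R)$.
\end{enumerate}
The coreset is the weighted set $E=\bigcup_\ell E_\ell$. The only property of the first round that its analysis uses is
\begin{equation}
\label{eq:first}
\cost_{P_\ell}(C_\ell)\le u_\ell\le\beta\opt(P_\ell)\qquad\text{for }\ell=1,\dots,L.
\end{equation}

\begin{theorem}
\label{thm:coreset}
Let the second round be run on any sets $C_\ell$ and numbers $u_\ell$ that satisfy \eqref{eq:first}. Then $|E|\le L\Gamma|C|$, and every $\alpha$-approximate solution for $E$ is an $\alpha(1+7\epsilon)^p$-approximate solution for $P$.
\end{theorem}
\begin{proof}
By \eqref{eq:first} and Lemma~\ref{lem:subset},
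\begin{equation}
\label{eq:global}
\cost_P(C)\le\sum_\ell u_\ell=nR^p\le2^p\beta\opt(P).
\end{equation}
In particular, $d(x,C)\le n^{1/p}R\le nR$ for every $x\in P$, so Lemma~\ref{lem:size} gives $|E_\ell|\le\Gamma|C|$ for each $\ell$.

The maps built by the $L$ reducers together form a map $\tau:P\to P$ whose weighted image is $E$. All reducers use the same $C$ and $R$, hence the same function $r$ in \eqref{eq:r}. It remains to check the conditions of Lemma~\ref{lem:lipschitz}. Condition (a) is enforced by \Cover. Condition (b) holds because $d(y,C)\le d(x,C)+d(x,y)$ and $\delta\le\epsilon$. Condition (c) follows from \eqref{eq:global}:
\[
\|r\|^p\le\delta^p\bigl(nR^p+\cost_P(C)\bigr)\le\frac{\epsilon^p}{2\beta}\cdot2\cdot2^p\beta\opt(P)=(2\epsilon)^p\opt(P). \qedhere
\]
\end{proof}

\subsection{MapReduce algorithms for $k$-median and $k$-means}
\label{sub:mr}

In a third round, one reducer collects $E$ and outputs an $\alpha$-approximate solution for it. We make the same assumptions on the sequential subroutines as \cite{MPP19}: the sets $T_\ell$ are computed by a linear-space, possibly bi-criteria, algorithm with $m=O(k)$, and the third round uses a linear-space $\alpha$-approximation algorithm for weighted instances, with $\alpha$ constant. We take $L=\lceil(n/k)^{1/3}\rceil$.

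\begin{theorem}
\label{thm:main}
Let $P$ be a set of $n$ points in a metric space of doubling dimension $D$, and let $\epsilon\in(0,1)$. In three MapReduce rounds, the above algorithm finds an $(\alpha+O(\epsilon))$-approximate solution for $P$. Its local memory is
\[
O\bigl(n^{2/3}k^{1/3}(16\beta/\epsilon)^{D}\log n\bigr)
\qquad\text{and}\qquad
O\bigl(n^{2/3}k^{1/3}(8\sqrt{2\beta}/\epsilon)^{D}\log n\bigr)
\]
for $k$-median and $k$-means, respectively, and its aggregate memory is $O(n)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:coreset}, the ratio is at most $\alpha(1+7\epsilon)^p\le\alpha+63\alpha\epsilon$. Both $n/L$ and $L^2m$ are $O(n^{2/3}k^{1/3})$, and $|C|\le Lm$. In the first two rounds, a mapper makes at most $L$ copies of an item, and a reducer uses $O(n/L+Lm)$ space. The total space in these rounds is $O(n+L^2m)=O(n)$. The third round uses $O(|E|)$ space, where $|E|\le\min\{n,\,L^2m\Gamma\}$ by Theorem~\ref{thm:coreset}.
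\end{proof}

The algorithm does not need to know $D$, and it is deterministic whenever its two subroutines are. The bounds of Theorem~\ref{thm:main} imply those of \cite{MPP19}. Since the theorem in that paper is stated for a specific algorithm, we also derive it in that form. In our notation, the algorithm of \cite{MPP19} is the one above with Step~3 of the first round replaced by
\[
C_\ell\leftarrow\Cover(P_\ell,T_\ell,R_\ell),\qquad\text{where }R_\ell=(u_\ell/|P_\ell|)^{1/p}.
\]
The weights of $C_\ell$ play no role in the later rounds.

\begin{corollary}[{\cite[Theorem~3.14]{MPP19}}]
\label{cor:original}
For every $\epsilon\in(0,1)$, this 3-round algorithm finds an $(\alpha+O(\epsilon))$-approximate solution for $P$. Its local memory is
\[
O\bigl(n^{2/3}k^{1/3}(16\beta/\epsilon)^{2D}\log^2 n\bigr)
\qquad\text{and}\qquad
O\bigl(n^{2/3}k^{1/3}(8\sqrt{2\beta}/\epsilon)^{2D}\log^2 n\bigr)
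\]
for $k$-median and $k$-means, respectively.
\end{corollary}
\begin{proof}
By \eqref{eq:r}, $\cost_{P_\ell}(C_\ell)\le\delta^p\bigl(|P_\ell|R_\ell^p+\cost_{P_\ell}(T_\ell)\bigr)=2\delta^pu_\ell\le u_\ell$. So \eqref{eq:first} still holds, and Theorem~\ref{thm:coreset} applies. For $x\in P_\ell$ we have $d(x,T_\ell)\le u_\ell^{1/p}\le nR_\ell$, hence $|C|\le Lm\Gamma$ by Lemma~\ref{lem:size}. Therefore $|E|\le L^2m\Gamma^2$, and the local memory is $O(n/L+L^2m\Gamma^2)$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

A single greedy cover is enough to carry the approximation ratio of a sequential $k$-median or $k$-means algorithm over to MapReduce, up to an additive $O(\epsilon)$. What matters is that all machines use the same Lipschitz radius function, so that the displacement of an optimal center is controlled by the points it serves, wherever they are stored. The doubling dimension is needed only to count the points of the cover.

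\end{document}
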